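\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ws}{w^{\star}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\title{Weighted Data Selection in Linear Regression:\\
Exact Robust Ratios at Every Budget and Matching Hardness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In weighted data selection, $n$ examples of a regression dataset in $\R^d$ are
reweighted and passed to minimum-norm least squares. For $d<n<2d$, the published
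exact worst-case loss ratios cover $n\ge3d/2$ and a few small cases. We show that a
stronger form of the problem has an exact answer in every dimension and at every
budget $n\ge d$. Put $m=\lceil(d+1)/(n-d+1)\rceil$. Given any predictor, $n$
weighted examples yield, to arbitrary precision, a predictor whose absolute residual
on \emph{every} example is at most $m$ times as large. The constant is optimal.
If one selection must serve all reweightings of the data that preserve the optimum,
the worst-case ratio is exactly $m$ for the squared loss and $m^{p-1}$ for the
$p$th-power loss. For the Chebyshev loss it is exactly $m$. For the squared and
Chebyshev losses the selection is found by linear programming. We then address the
complexity question raised by Zhang (2026). For $1\le k\le d^{1-\gamma}$, it is
NP-hard to distinguish datasets recovered exactly by $d+1$ examples from datasets on
which $d+k$ examples do essentially no better than these worst-case bounds. For the
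original average squared loss, the same holds with Zhang's harmonic bound
$1+\Gamma_{d,k}\sim d/(4k)$. We do not settle the conjecture that this bound is the
exact worst case for the average loss.
\end{abstract}

\section{Introduction}

Small weighted subsets often stand in for large regression datasets. Coresets and
active regression achieve a loss ratio of $1+\varepsilon$ with a budget that grows
with the dimension and with $1/\varepsilon$ \citep{BDM13,CP19}. \citet{HMSYerm}
instead fixed the budget and the learner, and asked for the exact price paid by a
selector who sees all labels. For minimum-norm least squares in $\R^d$, they showed
that this price is a factor $d+1$ with $d$ weighted examples and disappears with
$2d$. The budgets in between form Question~2 of \citet{HMSYopen}. \citet{Zhang26}
solved the budget $2d-1$ and three small cells, proved a lower bound
$1+\Gamma_{d,k}$ at each budget $d+k$, and conjectured that it is exact. He also
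asked how hard it is to compute an optimal selection. \citet{LW26} confirmed the
conjecture for $k\ge d/2$ and for $(d,k)=(5,1)$.

These guarantees concern one fixed average over the data. They allow the selector to
sacrifice a small subpopulation, and Zhang's optimal selections on his extremal
datasets do sacrifice entire blocks. If the selected set is kept while the
proportions of the population change, a guarantee that survives the change is
needed. We determine the price of such a guarantee in every cell. Throughout,
\[
n=d+k,\qquad
m=m(d,k)=\Bigl\lceil\frac{d+1}{k+1}\Bigr\rceil=1+\Bigl\lfloor\frac d{k+1}\Bigr\rfloor .
\]

\paragraph{Contributions.}
\begin{itemize}\setlength{\itemsep}{1pt}
\item \textbf{All residuals at once.} With $d+k$ examples, the learner can be made to
follow any given predictor within a factor $m$ on every residual, and no smaller
factor is possible (Theorem~\ref{thm:point}).
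\item \textbf{Exact ratios in every cell.} The ratio that is robust to
optimum-preserving reweighting equals $m$ for the squared loss and $m^{p-1}$ for the
$p$th-power loss. The Chebyshev ratio equals $m$ (Theorem~\ref{thm:exact}).
\item \textbf{A recovery threshold for averages.} The optimum is always an average of
$q$ predictors attainable with $d+k$ examples each if and only if $qk\ge d$
(Theorem~\ref{thm:avg}). The known threshold $2d$ is the case $q=1$.
\item \textbf{Complexity.} For the squared and Chebyshev losses our selections take
polynomial time, with the dimension part of the input
(Proposition~\ref{prop:algo}). For $1\le k\le d^{1-\gamma}$, improving their robust
or Chebyshev guarantee by any constant factor is NP-hard, even when $d+1$ examples
suffice for exact recovery. For the average squared loss, it is NP-hard in the same
sense to improve on $1+\Gamma_{d,k}$ (Theorem~\ref{thm:hard}).
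\end{itemize}

\paragraph{Proof architecture.} The predictors that reverse the sign of no optimal
residual form a polytope. A point in a $j$-dimensional face of this polytope is
attainable with $d+j$ examples. We write the optimum as an average of $m$ points of
the polytope whose faces have total dimension at most $d$. One of these faces has
dimension at most $k$. The residuals of the $m$ points cannot cancel, so none exceeds
$m$ times their average. No classification of positive bases is needed. For
hardness, we connect Zhang's blocks by examples with very short features. These
allow one surplus example to serve several blocks precisely when a given digraph has
a Hamiltonian path.

\paragraph{Reading guide.} Section~\ref{sec:setting} states the results.
Sections~\ref{sec:tools} and~\ref{sec:proofs} prove the exact values, and
Section~\ref{sec:hard} proves hardness. Sections~\ref{sec:related}
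and~\ref{sec:disc} cover earlier work, the algorithm and open questions.

\section{Setting and main results}\label{sec:setting}

Let $D=\{(x_i,y_i)\}_{i=1}^N$ be a multiset in $\R^d\times\R$, with residuals
$r_i(w)=y_i-\ip w{x_i}$. A \emph{selection} is a nonempty index set $S$ with weights
$\alpha_i>0$. Its \emph{output} is the minimizer of $\sum_{i\in S}\alpha_ir_i(w)^2$
of least Euclidean norm. It is \emph{spanning} if its features span $\R^d$.

Let $\A_n(D)$ be the closure of the set of outputs with $|S|\le n$. We call its
elements \emph{attainable}. Taking the closure corresponds to the infimum over
weights in the definition of \citet{HMSYerm}.

Fix $p\in(1,\infty)$. For $\nu\in\R^N_{\ge0}$ put $L_\nu(w)=\sum_i\nu_i|r_i(w)|^p$,
and let $\ws$ be the minimum-norm minimizer of $L_{\mathbf1}$. Call $\nu$
\emph{compatible} if $\ws$ also minimizes $L_\nu$. For example, if $p=2$ and the mean
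label at each feature vector is linear in that vector, then every reweighting that
depends only on the features is compatible. The \emph{average}, \emph{robust} and
\emph{Chebyshev} ratios of a predictor $w$ are
\[
\frac{L_{\mathbf1}(w)}{L_{\mathbf1}(\ws)},\qquad
\sup_{\nu\text{ compatible}}\frac{L_\nu(w)}{L_\nu(\ws)},\qquad
\frac{\max_i|r_i(w)|}{\min_{w'}\max_i|r_i(w')|},
\]
where $0/0=1$ and $c/0=\infty$ for $c>0$. Applying $\sup_D\inf_{w\in\A_n(D)}$ to them
defines $F_p(d,n)$, $R_p(d,n)$ and $F_\infty(d,n)$, respectively. Question~2 of
\citet{HMSYopen} asks for $F_2$. For $1\le k<d$, Zhang's lower bound is
$F_2(d,d+k)\ge1+\Gamma_{d,k}$, where
\begin{equation}\label{eq:gamma}
\Gamma_{d,k}=\max_{k<s\le d}\ \max_{d_1+\dots+d_s=d}\ \frac{s-k}{\sum_j1/d_j}
\ \le\ \max_{s>k}\frac{(s-k)d}{s^2}\ =\ \frac d{4k}
\end{equation}
and the $d_j$ are positive integers.

\paragraph{Exact values.} In the next three statements, $d\ge1$ and $k\ge0$ are
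arbitrary.

\begin{theorem}\label{thm:point}
For every dataset $D$ and every $w^0\in\R^d$ there is $w\in\A_{d+k}(D)$ with
\[
|r_i(w)|\le m\,|r_i(w^0)|\qquad\text{for all }i .
\]
The statement is false for every constant smaller than $m$.
\end{theorem}

\begin{theorem}\label{thm:exact}
For every $p\in(1,\infty)$,
\[
R_p(d,d+k)=\Bigl\lceil\frac{d+1}{k+1}\Bigr\rceil^{p-1},
\qquad
F_\infty(d,d+k)=\Bigl\lceil\frac{d+1}{k+1}\Bigr\rceil .
\]
\end{theorem}

\begin{corollary}\label{cor:avg}
For every $p\in(1,\infty)$, $\,2^{-p}m^{p-1}\le F_p(d,d+k)\le m^{p-1}$, and
$F_p(d,d)=(d+1)^{p-1}$.
\end{corollary}

Thus, for the squared loss, robustness costs nothing at the budgets $d$ and $2d$, and
at most a factor $4$ in between. Table~\ref{tab} shows the case $d=6$.

\begin{table}[ht]
\centering
\caption{The exact robust ratio and Zhang's harmonic bound in dimension $6$.}
\label{tab}
\medskip
\begin{tabular}{c|ccccccc}
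\toprule
$k$&0&1&2&3&4&5&6\\
\midrule
$R_2(6,6+k)$&7&4&3&2&2&2&1\\
$1+\Gamma_{6,k}$&--&$5/2$&$5/3$&$3/2$&$4/3$&$7/6$&--\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Averages of several selections.}

\begin{theorem}\label{thm:avg}
Let $d,q\ge1$ and $k\ge0$. The least-squares optimum of every dataset $D$ in
dimension $d$ is the arithmetic mean of $q$ elements of $\A_{d+k}(D)$ if and only if
$qk\ge d$.
\end{theorem}

\paragraph{Complexity.}

\begin{proposition}\label{prop:algo}
Given rational $D$, $w^0$ and $\varepsilon>0$, one can compute a selection of at most
$d+k$ examples whose output is within distance $\varepsilon$ of a predictor as in
Theorem~\ref{thm:point}. The time is polynomial in the total bit length of the input.
The same holds for the upper bounds on $R_2$ and $F_\infty$ in
Theorem~\ref{thm:exact}.
\end{proposition}

\begin{theorem}\label{thm:hard}
Fix $\gamma,\varepsilon\in(0,1)$, $p\in(1,\infty)$, and an integer function $k=k(d)$,
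computable in time polynomial in $d$, with $1\le k\le d^{1-\gamma}$. For each of
\textup{(a)--(c)}, it is NP-hard to distinguish rational datasets on which some
selection of $d+1$ examples outputs a full-data optimum from those on which every
$w\in\A_{d+k}(D)$ has
\begin{enumerate}\setlength{\itemsep}{0pt}
\item[\textup{(a)}] average squared-loss ratio at least $(1-\varepsilon)(1+\Gamma_{d,k})$;
\item[\textup{(b)}] robust $p$th-power ratio at least $(1-\varepsilon)\,m^{p-1}$;
\item[\textup{(c)}] Chebyshev ratio at least $(1-\varepsilon)\,m$.
\end{enumerate}
\end{theorem}

Assume $\mathrm P\ne\mathrm{NP}$, and consider approximating the best ratio of a given
dataset at such a budget in polynomial time. For the robust squared loss and the
Chebyshev loss, the optimal approximation factor is $m$ to leading order. For the
average squared loss it lies, to leading order, between $d/(4k)$ and $d/(k+1)$.

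\section{Preliminaries and tools}\label{sec:tools}

Every output lies in the span of the selected features. In upper bounds we may
therefore assume that the features of $D$ span $\R^d$. Otherwise we work in their
span, which can only lower $d+k$ and $m(d,k)$. The case of zero span is trivial.

\paragraph{Outputs are determined by signs.}

\begin{lemma}[sign certificate]\label{lem:sign}
Let the features indexed by $S$ span $\R^d$. Then $w$ is the output of a selection
with support $S$ if and only if there is $\lambda\in\R^S$ with
\[
\sum_{i\in S}\lambda_ix_i=0,\qquad\sgn\lambda_i=\sgn r_i(w)\quad(i\in S).
\]
\end{lemma}

\begin{proof}
The selected objective is strictly convex, so $w$ is its output exactly when
$\sum_{i\in S}\alpha_ir_i(w)x_i=0$. Given the weights, put
$\lambda_i=\alpha_ir_i(w)$. Given $\lambda$, put $\alpha_i=\lambda_i/r_i(w)$ if
$r_i(w)\ne0$, and $\alpha_i=1$ otherwise.
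\end{proof}

The same proof works if the learner replaces the square by any differentiable,
strictly convex function $\phi$ minimized at $0$, with $\phi'(r_i)$ in place of
$r_i$. Our theorems therefore also hold for a learner trained with the $p$th-power
loss.

\paragraph{The cell of a predictor.} Say that $w'$ \emph{dominates} $w$ if
$|r_i(w')|\le|r_i(w)|$ for all $i$, with at least one strict inequality. A minimizer
of $L_{\mathbf1}$ is undominated. Given any undominated $\bar w$, put
$\sigma_i=\sgn r_i(\bar w)$ and define its \emph{cell}
\[
K=\{w:\ \sigma_ir_i(w)\ge0\text{ if }\sigma_i\ne0,\quad r_i(w)=0\text{ if }\sigma_i=0\}.
\]
For $w\in K$, let $U(w)$ be the orthogonal complement of the features with
$r_i(w)=0$. This is the direction space of the smallest face of $K$ containing $w$.

\begin{lemma}[faces are attainable]\label{lem:face}
The cell $K$ is bounded. If $w\in K$ and $j=\dim U(w)$, then $w\in\A_{d+j}(D)$.
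\end{lemma}

\begin{proof}
Suppose that $K$ has a recession direction $v\ne0$. Then $\sigma_i\ip v{x_i}\le0$ for
all $i$, and $\ip v{x_i}=0$ when $\sigma_i=0$. Since the features span, one of the
inequalities is strict. Hence $\bar w-\tau v$ dominates $\bar w$ for small $\tau>0$,
a contradiction.

Let $Z=\{i:r_i(w)=0\}$ and $U=U(w)$. For $i\notin Z$, let $p_i$ be the orthogonal
projection of $\sigma_ix_i$ onto $U$. These vectors generate $U$ as a cone.
Otherwise some nonzero $v\in U$ would satisfy $\ip v{p_i}\le0$ for all $i\notin Z$,
and would be a recession direction of $K$.

Choose $j$ of the $p_i$ that form a basis of $U$. By the conic Carath\'eodory
theorem, minus their sum is a nonnegative combination of at most $j$ of the $p_i$.
This gives a set $C$, disjoint from $Z$, and numbers $c_i>0$ such that
\[
|C|\le2j,\qquad\sum_{i\in C}c_ip_i=0,\qquad\{p_i:i\in C\}\text{ spans }U .
\]
If $j=0$, take $C$ empty. Let $B\subseteq Z$ index a basis of $U^\perp$, so
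$|B|=d-j$. The features of $C\cup B$ span $\R^d$, and there are reals $\mu_i$ with
\[
\sum_{i\in C}c_i\sigma_ix_i+\sum_{i\in B}\mu_ix_i=0 .
\]
Choose $v$ with $\ip v{x_i}=-\mu_i$ for $i\in B$. For small $\tau>0$, the residual of
$w+\tau v$ equals $\tau\mu_i$ on $B$ and has sign $\sigma_i$ on $C$. By
Lemma~\ref{lem:sign}, $w+\tau v$ is the output of a selection of at most $d+j$
examples. Let $\tau$ tend to $0$.
\end{proof}

\paragraph{Removing the tie rule.} To \emph{shift} a dataset by $h\in\R^d$ is to
replace each $y_i$ by $y_i+\ip h{x_i}$. A shift translates the optima and the outputs
of spanning selections, and leaves their residuals unchanged. As in \citet{Zhang26},
a large shift makes all other selections useless. We need an explicit version.

\begin{lemma}[shift]\label{lem:shift}
Let the rational dataset $D$ contain $(e_l,1)$ for every standard basis vector
$e_l$, and let $M$ be a positive integer. In polynomial time one can find a shift
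after which the output of every non-spanning selection has a residual of absolute
value greater than $M$.
\end{lemma}

\begin{proof}
Let $H$ bound the absolute feature entries after clearing denominators, and put
$\Delta=d!\,H^d$. A non-spanning set of features lies in a hyperplane spanned by
features. By Cramer's rule, this hyperplane has an integer normal $a\ne0$ with
$\norm a_\infty\le\Delta$. Put $T=2d\Delta(M+2)$ and $h=(T,T^2,\dots,T^d)$. If $l$ is
the last index with $a_l\ne0$, then
\[
|\ip ah|\ge T^l\Bigl(1-\frac\Delta{T-1}\Bigr)\ge\frac T2 .
\]
The output $w$ satisfies $\ip aw=0$, so $\norm{h-w}_\infty\ge T/(2d\Delta)=M+2$. The
shifted residual at $e_l$ is $1+h_l-w_l$ for each $l$, and one of these exceeds $M$
in absolute value.
\end{proof}

\section{Proofs and constructions}\label{sec:proofs}

All upper bounds in Theorems~\ref{thm:point} and~\ref{thm:exact} come from one
decomposition. Its dimension count is the extreme-point argument behind the
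Shapley--Folkman lemma \citep{Starr69,Artstein80}.

\begin{proposition}[decomposition without cancellation]\label{prop:dec}
Let $\bar w$ be undominated, with cell $K$, and let $q\ge1$. There are
$w_1,\dots,w_q\in K$ and integers $k_t\ge0$ such that
\[
\bar w=\frac1q\sum_{t=1}^qw_t,\qquad\sum_{t=1}^qk_t\le d,\qquad w_t\in\A_{d+k_t}(D),
\]
and $|r_i(w_t)|\le q\,|r_i(\bar w)|$ for all $i$ and $t$.
\end{proposition}

\begin{proof}
The set
\begin{equation}\label{eq:Q}
Q=\Bigl\{(w_1,\dots,w_q)\in K^q:\ \sum_tw_t=q\bar w\Bigr\}
\end{equation}
contains $(\bar w,\dots,\bar w)$ and is a polytope by Lemma~\ref{lem:face}. Take a
vertex $(w_1,\dots,w_q)$ and put $k_t=\dim U(w_t)$.

If $\sum_tk_t>d$, there are $v_t\in U(w_t)$, not all zero, with $\sum_tv_t=0$. Moving
$w_t$ slightly along $\pm v_t$ preserves its zero residuals and the signs of the
others. Thus both tuples $(w_t\pm\tau v_t)_t$ lie in $Q$ for small $\tau>0$, which is
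impossible at a vertex. Hence $\sum_tk_t\le d$, and Lemma~\ref{lem:face} gives
$w_t\in\A_{d+k_t}(D)$.

On $K$ we have $|r_i|=\sigma_ir_i$, an affine function. Therefore
$\sum_t|r_i(w_t)|=q\,|r_i(\bar w)|$, which bounds each term.
\end{proof}

\paragraph{Upper bounds in Theorems~\ref{thm:point} and~\ref{thm:exact}.}
Apply Proposition~\ref{prop:dec} with $q=m$. Since $m(k+1)>d$, some $k_t$ is at most
$k$. So for every undominated $\bar w$ there is
\begin{equation}\label{eq:main}
w\in K\cap\A_{d+k}(D)\quad\text{with}\quad|r_i(w)|\le m\,|r_i(\bar w)|\ \text{ for all }i .
\end{equation}
Given $w^0$, let $\bar w$ minimize $\sum_i|r_i(\cdot)|$ subject to
$|r_i(\cdot)|\le|r_i(w^0)|$ for all $i$. Then $\bar w$ is undominated, and
\eqref{eq:main} proves the first part of Theorem~\ref{thm:point}. Taking $w^0$ to be
a Chebyshev optimum gives $F_\infty\le m$.

For the robust ratio, take $\bar w=\ws$ and write $r_i^\star=r_i(\ws)$. If $\nu$ is
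compatible, then $\sum_i\nu_i|r_i^\star|^{p-1}\sigma_ix_i=0$. The function
$\sum_i\nu_i|r_i^\star|^{p-1}\sigma_ir_i(\cdot)$ is therefore constant, with value
$L_\nu(\ws)$. The predictor in \eqref{eq:main} does not depend on $\nu$ and satisfies
\[
L_\nu(w)=\sum_i\nu_i|r_i(w)|^{p-1}\sigma_ir_i(w)
\le m^{p-1}\sum_i\nu_i|r_i^\star|^{p-1}\sigma_ir_i(w)=m^{p-1}L_\nu(\ws).
\]
Hence $R_p\le m^{p-1}$.

\paragraph{Lower bounds in Theorems~\ref{thm:point} and~\ref{thm:exact}.}
We use the simplex blocks of \citet{Zhang26}. Given $s\le d$, split the coordinates
into $s$ groups of sizes $d_j\in\{\lfloor d/s\rfloor,\lceil d/s\rceil\}$. Block $j$
consists of the unit vectors of group $j$ and the negative of their sum, all with
label $1$. For every predictor, the residuals of block $j$ sum to $d_j+1$. So the
predictor $0$, whose residuals all equal $1$, minimizes both the $p$th-power loss and
the largest residual of each block. In particular, the indicator of a block is
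compatible.

Shift the dataset by Lemma~\ref{lem:shift}, with $M$ so large that non-spanning
selections obey all the lower bounds below. A spanning selection takes at least
$d_j$ examples from block $j$. With budget $d+k$, it takes exactly $d_j$ from at
least $s-k$ blocks. In such a block the selected features are independent, so their
residuals vanish by Lemma~\ref{lem:sign}. The remaining example has residual $d_j+1$,
and the loss of the block is $(d_j+1)^{p-1}$ times its optimum.

If $k\ge d$, then $m=1$ and the lower bounds on $R_p$ and $F_\infty$ are trivial.
Otherwise take $s=k+1$, so that $d_j+1\ge m$ for all $j$. Every output has Chebyshev
ratio at least $m$, and has ratio at least $m^{p-1}$ on one of the $k+1$ blocks. Both
conditions are closed, so they hold on $\A_{d+k}(D)$. This proves
Theorem~\ref{thm:exact}. A smaller constant in Theorem~\ref{thm:point} would give a
Chebyshev ratio below $m$ on these datasets (with $s=1$ if $k\ge d$). That theorem is
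therefore sharp as well.\qed

\paragraph{Proof of Corollary~\ref{cor:avg}.} The upper bound is $F_p\le R_p$. For
the lower bound put $s=2k+1$. If $s>d$, then $m\le2$ and the claimed bound is below
$1$. Otherwise take $s$ blocks as above, and repeat each block so that all have the
same total number of examples. We have $d_j+1\ge\lceil(d+1)/s\rceil\ge m/2$, and at
least $k+1$ blocks have ratio $(d_j+1)^{p-1}$. Hence
\[
F_p(d,d+k)\ge\frac{k+1}{2k+1}\Bigl\lceil\frac{d+1}{2k+1}\Bigr\rceil^{p-1}\ge2^{-p}m^{p-1}.
\]
For $k=0$ the middle term equals $(d+1)^{p-1}$.\qed

\paragraph{Proof of Theorem~\ref{thm:avg}.} Proposition~\ref{prop:dec} bounds the
total surplus of $q$ selections by $d$. To spread it evenly we use the theorem of
\citet{Dobbins15}: every point of a polytope of dimension $qk$ is the arithmetic mean
of $q$ points lying in its $k$-dimensional faces.

Let $qk\ge d$, and let $K$ be the cell of the least-squares optimum. Apply this
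theorem to the product of $K$ with a cube of dimension $qk-\dim K$, and project to
$K$. The optimum becomes the mean of $q$ points in faces of $K$ of dimension at most
$k$. By Lemma~\ref{l:dummy}\label{l:dummy}\kern0pt
```

Please disregard the cut-off listing above; the complete paper follows.

```latex
\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ws}{w^{\star}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\title{Weighted Data Selection in Linear Regression:\\
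Exact Robust Ratios at Every Budget and Matching Hardness}
\author{}

\begin{document}
\maketitle

\begin{abstract}
In weighted data selection, $n$ examples of a regression dataset in $\R^d$ are
reweighted and passed to minimum-norm least squares. For $d<n<2d$, the published
exact worst-case loss ratios cover $n\ge3d/2$ and a few small cases. We show that a
stronger form of the problem has an exact answer in every dimension and at every
budget $n\ge d$. Put $m=\lceil(d+1)/(n-d+1)\rceil$. Given any predictor, $n$
weighted examples yield, to arbitrary precision, a predictor whose absolute residual
on \emph{every} example is at most $m$ times as large. The constant is optimal.
If one selection must serve all reweightings of the data that preserve the optimum,
the worst-case ratio is exactly $m$ for the squared loss and $m^{p-1}$ for the
$p$th-power loss. For the Chebyshev loss it is exactly $m$. For the squared and
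Chebyshev losses the selection is found by linear programming. We then address the
complexity question raised by Zhang (2026). For $1\le k\le d^{1-\gamma}$, it is
NP-hard to distinguish datasets recovered exactly by $d+1$ examples from datasets on
which $d+k$ examples do essentially no better than these worst-case bounds. For the
original average squared loss, the same holds with Zhang's harmonic bound
$1+\Gamma_{d,k}\sim d/(4k)$. We do not settle the conjecture that this bound is the
exact worst case for the average loss.
\end{abstract}

\section{Introduction}

Small weighted subsets often stand in for large regression datasets. Coresets and
active regression achieve a loss ratio of $1+\varepsilon$ with a budget that grows
with the dimension and with $1/\varepsilon$ \citep{BDM13,CP19}. \citet{HMSYerm}
instead fixed the budget and the learner, and asked for the exact price paid by a
selector who sees all labels. For minimum-norm least squares in $\R^d$, they showed
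that this price is a factor $d+1$ with $d$ weighted examples and disappears with
$2d$. The budgets in between form Question~2 of \citet{HMSYopen}. \citet{Zhang26}
solved the budget $2d-1$ and three small cells, proved a lower bound
$1+\Gamma_{d,k}$ at each budget $d+k$, and conjectured that it is exact. That paper
also asks how hard it is to compute an optimal selection. \citet{LW26} confirmed the
conjecture for $k\ge d/2$ and for $(d,k)=(5,1)$.

These guarantees concern one fixed average over the data. They allow the selector to
sacrifice a subpopulation, and the optimal selections on Zhang's extremal datasets do
sacrifice entire blocks. If the selected set is kept while the proportions of the
population change, a guarantee that survives the change is needed. We determine the
price of such a guarantee in every cell. Throughout,
\[
n=d+k,\qquad
m=m(d,k)=\Bigl\lceil\frac{d+1}{k+1}\Bigr\rceil=1+\Bigl\lfloor\frac d{k+1}\Bigr\rfloor .
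\]

\paragraph{Contributions.}
\begin{itemize}\setlength{\itemsep}{1pt}
\item \textbf{All residuals at once.} With $d+k$ examples, the learner can be made to
follow any given predictor within a factor $m$ on every residual, and no smaller
factor is possible (Theorem~\ref{thm:point}).
\item \textbf{Exact ratios in every cell.} The ratio that is robust to
optimum-preserving reweighting equals $m$ for the squared loss and $m^{p-1}$ for the
$p$th-power loss. The Chebyshev ratio equals $m$ (Theorem~\ref{thm:exact}).
\item \textbf{A recovery threshold for averages.} The optimum is always an average of
$q$ predictors attainable with $d+k$ examples each if and only if $qk\ge d$
(Theorem~\ref{thm:avg}). The known threshold $2d$ is the case $q=1$.
\item \textbf{Complexity.} For the squared and Chebyshev losses our selections take
polynomial time, with the dimension part of the input
(Proposition~\ref{prop:algo}). For $1\le k\le d^{1-\gamma}$, improving their robust
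or Chebyshev guarantee by any constant factor is NP-hard, even when $d+1$ examples
suffice for exact recovery. For the average squared loss, it is NP-hard in the same
sense to improve on $1+\Gamma_{d,k}$ (Theorem~\ref{thm:hard}).
\end{itemize}

\paragraph{Proof architecture.} The predictors that reverse the sign of no optimal
residual form a polytope. A point in a $j$-dimensional face of this polytope is
attainable with $d+j$ examples. We write the optimum as an average of $m$ points of
the polytope whose faces have total dimension at most $d$. One of these faces has
dimension at most $k$. The residuals of the $m$ points cannot cancel, so none exceeds
$m$ times their average. No classification of positive bases is needed. For
hardness, we connect Zhang's blocks by examples with very short features. These
allow one surplus example to serve several blocks precisely when a given digraph has
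a Hamiltonian path.

\paragraph{Reading guide.} Section~\ref{sec:setting} states the results.
Sections~\ref{sec:tools} and~\ref{sec:proofs} prove the exact values, and
Section~\ref{sec:hard} proves hardness. Sections~\ref{sec:related}
and~\ref{sec:disc} cover earlier work, the algorithm and open questions.

\section{Setting and main results}\label{sec:setting}

Let $D=\{(x_i,y_i)\}_{i=1}^N$ be a multiset in $\R^d\times\R$, with residuals
$r_i(w)=y_i-\ip w{x_i}$. A \emph{selection} is a nonempty index set $S$ with weights
$\alpha_i>0$. Its \emph{output} is the minimizer of $\sum_{i\in S}\alpha_ir_i(w)^2$
of least Euclidean norm. It is \emph{spanning} if its features span $\R^d$.

Let $\A_n(D)$ be the closure of the set of outputs with $|S|\le n$. We call its
elements \emph{attainable}. Taking the closure corresponds to the infimum over
weights in the definition of \citet{HMSYerm}.

Fix $p\in(1,\infty)$. For $\nu\in\R^N_{\ge0}$ put $L_\nu(w)=\sum_i\nu_i|r_i(w)|^p$,
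and let $\ws$ be the minimum-norm minimizer of $L_{\mathbf1}$. Call $\nu$
\emph{compatible} if $\ws$ also minimizes $L_\nu$. For example, if $p=2$ and the mean
label at each feature vector is linear in that vector, then every reweighting that
depends only on the features is compatible. The \emph{average}, \emph{robust} and
\emph{Chebyshev} ratios of a predictor $w$ are
\[
\frac{L_{\mathbf1}(w)}{L_{\mathbf1}(\ws)},\qquad
\sup_{\nu\text{ compatible}}\frac{L_\nu(w)}{L_\nu(\ws)},\qquad
\frac{\max_i|r_i(w)|}{\min_{w'}\max_i|r_i(w')|},
\]
where $0/0=1$ and $c/0=\infty$ for $c>0$. Applying $\sup_D\inf_{w\in\A_n(D)}$ to them
defines $F_p(d,n)$, $R_p(d,n)$ and $F_\infty(d,n)$, respectively. Question~2 of
\citet{HMSYopen} asks for $F_2$. For $1\le k<d$, Zhang's lower bound is
$F_2(d,d+k)\ge1+\Gamma_{d,k}$, where
\begin{equation}\label{eq:gamma}
\Gamma_{d,k}=\max_{k<s\le d}\ \max_{d_1+\dots+d_s=d}\ \frac{s-k}{\sum_j1/d_j}
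\ \le\ \max_{s>k}\frac{(s-k)d}{s^2}\ =\ \frac d{4k}
\end{equation}
and the $d_j$ are positive integers.

\paragraph{Exact values.} In the next three statements, $d\ge1$ and $k\ge0$ are
arbitrary.

\begin{theorem}\label{thm:point}
For every dataset $D$ and every $w^0\in\R^d$ there is $w\in\A_{d+k}(D)$ with
\[
|r_i(w)|\le m\,|r_i(w^0)|\qquad\text{for all }i .
\]
The statement is false for every constant smaller than $m$.
\end{theorem}

\begin{theorem}\label{thm:exact}
For every $p\in(1,\infty)$,
\[
R_p(d,d+k)=\Bigl\lceil\frac{d+1}{k+1}\Bigr\rceil^{p-1},
\qquad
F_\infty(d,d+k)=\Bigl\lceil\frac{d+1}{k+1}\Bigr\rceil .
\]
\end{theorem}

\begin{corollary}\label{cor:avg}
For every $p\in(1,\infty)$, $\,2^{-p}m^{p-1}\le F_p(d,d+k)\le m^{p-1}$, and
$F_p(d,d)=(d+1)^{p-1}$.
\end{corollary}

Thus, for the squared loss, robustness costs nothing at the budgets $d$ and $2d$, and
at most a factor $4$ in between. Table~\ref{tab} shows the case $d=6$.

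\begin{table}[ht]
\centering
\caption{The exact robust ratio and Zhang's harmonic bound in dimension $6$.}
\label{tab}
\medskip
\begin{tabular}{c|ccccccc}
\toprule
$k$&0&1&2&3&4&5&6\\
\midrule
$R_2(6,6+k)$&7&4&3&2&2&2&1\\
$1+\Gamma_{6,k}$&--&$5/2$&$5/3$&$3/2$&$4/3$&$7/6$&--\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Averages of several selections.}

\begin{theorem}\label{thm:avg}
Let $d,q\ge1$ and $k\ge0$. The least-squares optimum of every dataset $D$ in
dimension $d$ is the arithmetic mean of $q$ elements of $\A_{d+k}(D)$ if and only if
$qk\ge d$.
\end{theorem}

\paragraph{Complexity.}

\begin{proposition}\label{prop:algo}
Given rational $D$, $w^0$ and $\varepsilon>0$, one can compute a selection of at most
$d+k$ examples whose output is within distance $\varepsilon$ of a predictor as in
Theorem~\ref{thm:point}. The time is polynomial in the total bit length of the input.
The same holds for the upper bounds on $R_2$ and $F_\infty$ in
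Theorem~\ref{thm:exact}.
\end{proposition}

\begin{theorem}\label{thm:hard}
Fix $\gamma,\varepsilon\in(0,1)$, $p\in(1,\infty)$, and an integer function $k=k(d)$,
computable in time polynomial in $d$, with $1\le k\le d^{1-\gamma}$. For each of
\textup{(a)--(c)}, it is NP-hard to distinguish rational datasets on which some
selection of $d+1$ examples outputs a full-data optimum from those on which every
$w\in\A_{d+k}(D)$ has
\begin{enumerate}\setlength{\itemsep}{0pt}
\item[\textup{(a)}] average squared-loss ratio at least $(1-\varepsilon)(1+\Gamma_{d,k})$;
\item[\textup{(b)}] robust $p$th-power ratio at least $(1-\varepsilon)\,m^{p-1}$;
\item[\textup{(c)}] Chebyshev ratio at least $(1-\varepsilon)\,m$.
\end{enumerate}
\end{theorem}

Assume $\mathrm P\ne\mathrm{NP}$, and consider approximating the best ratio of a given
dataset at such a budget in polynomial time. For the robust squared loss and the
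Chebyshev loss, the optimal approximation factor is $m$ to leading order. For the
average squared loss it lies, to leading order, between $d/(4k)$ and $d/(k+1)$.

\section{Preliminaries and tools}\label{sec:tools}

Every output lies in the span of the selected features. In upper bounds we may
therefore assume that the features of $D$ span $\R^d$. Otherwise we work in their
span, which can only lower $d+k$ and $m(d,k)$. The case of zero span is trivial.

\paragraph{Outputs are determined by signs.}

\begin{lemma}[sign certificate]\label{lem:sign}
Let the features indexed by $S$ span $\R^d$. Then $w$ is the output of a selection
with support $S$ if and only if there is $\lambda\in\R^S$ with
\[
\sum_{i\in S}\lambda_ix_i=0,\qquad\sgn\lambda_i=\sgn r_i(w)\quad(i\in S).
\]
\end{lemma}

\begin{proof}
The selected objective is strictly convex, so $w$ is its output exactly when
$\sum_{i\in S}\alpha_ir_i(w)x_i=0$. Given the weights, put
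$\lambda_i=\alpha_ir_i(w)$. Given $\lambda$, put $\alpha_i=\lambda_i/r_i(w)$ if
$r_i(w)\ne0$, and $\alpha_i=1$ otherwise.
\end{proof}

The same proof works if the learner replaces the square by any differentiable,
strictly convex function $\phi$ minimized at $0$, with $\phi'(r_i)$ in place of
$r_i$. Our theorems therefore also hold for a learner trained with the $p$th-power
loss.

\paragraph{The cell of a predictor.} Say that $w'$ \emph{dominates} $w$ if
$|r_i(w')|\le|r_i(w)|$ for all $i$, with at least one strict inequality. A minimizer
of $L_{\mathbf1}$ is undominated. Given any undominated $\bar w$, put
$\sigma_i=\sgn r_i(\bar w)$ and define its \emph{cell}
\[
K=\{w:\ \sigma_ir_i(w)\ge0\text{ if }\sigma_i\ne0,\quad r_i(w)=0\text{ if }\sigma_i=0\}.
\]
For $w\in K$, let $U(w)$ be the orthogonal complement of the features with
$r_i(w)=0$. This is the direction space of the smallest face of $K$ containing $w$.

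\begin{lemma}[faces are attainable]\label{lem:face}
The cell $K$ is bounded. If $w\in K$ and $j=\dim U(w)$, then $w\in\A_{d+j}(D)$.
\end{lemma}

\begin{proof}
Suppose that $K$ has a recession direction $v\ne0$. Then $\sigma_i\ip v{x_i}\le0$ for
all $i$, and $\ip v{x_i}=0$ when $\sigma_i=0$. Since the features span, one of the
inequalities is strict. Hence $\bar w-\tau v$ dominates $\bar w$ for small $\tau>0$,
a contradiction.

Let $Z=\{i:r_i(w)=0\}$ and $U=U(w)$. For $i\notin Z$, let $\xi_i$ be the orthogonal
projection of $\sigma_ix_i$ onto $U$. These vectors generate $U$ as a cone.
Otherwise some nonzero $v\in U$ would satisfy $\ip v{\xi_i}\le0$ for all $i\notin Z$,
and would be a recession direction of $K$.

Choose $j$ of the $\xi_i$ that form a basis of $U$. By the conic Carath\'eodory
theorem, minus their sum is a nonnegative combination of at most $j$ of the $\xi_i$.
This gives a set $C$, disjoint from $Z$, and numbers $c_i>0$ such that
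\[
|C|\le2j,\qquad\sum_{i\in C}c_i\xi_i=0,\qquad\{\xi_i:i\in C\}\text{ spans }U .
\]
If $j=0$, take $C$ empty. Let $B\subseteq Z$ index a basis of $U^\perp$, so
$|B|=d-j$. The features of $C\cup B$ span $\R^d$, and there are reals $\mu_i$ with
\[
\sum_{i\in C}c_i\sigma_ix_i+\sum_{i\in B}\mu_ix_i=0 .
\]
Choose $v$ with $\ip v{x_i}=-\mu_i$ for $i\in B$. For small $\tau>0$, the residual of
$w+\tau v$ equals $\tau\mu_i$ on $B$ and has sign $\sigma_i$ on $C$. By
Lemma~\ref{lem:sign}, $w+\tau v$ is the output of a selection of at most $d+j$
examples. Let $\tau$ tend to $0$.
\end{proof}

\paragraph{Removing the tie rule.} To \emph{shift} a dataset by $h\in\R^d$ is to
replace each $y_i$ by $y_i+\ip h{x_i}$. A shift translates the optima and the outputs
of spanning selections, and leaves their residuals unchanged. As in \citet{Zhang26},
a large shift makes all other selections useless. We need an explicit version.

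\begin{lemma}[shift]\label{lem:shift}
Let the rational dataset $D$ contain $(e_l,1)$ for every standard basis vector
$e_l$, and let $M$ be a positive integer. In polynomial time one can find a shift
after which the output of every non-spanning selection has a residual of absolute
value greater than $M$.
\end{lemma}

\begin{proof}
Let $H$ bound the absolute feature entries after clearing denominators, and put
$\Delta=d!\,H^d$. A non-spanning set of features lies in a hyperplane spanned by
features. By Cramer's rule, this hyperplane has an integer normal $a\ne0$ with
$\norm a_\infty\le\Delta$. Put $T=2d\Delta(M+2)$ and $h=(T,T^2,\dots,T^d)$. If $j$ is
the last index with $a_j\ne0$, then
\[
|\ip ah|\ge T^j\Bigl(1-\frac\Delta{T-1}\Bigr)\ge\frac T2 .
\]
The output $w$ satisfies $\ip aw=0$, so $\norm{h-w}_\infty\ge T/(2d\Delta)=M+2$. The
shifted residual at $e_l$ is $1+h_l-w_l$, and one of these exceeds $M$ in absolute
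value.
\end{proof}

\section{Proofs and constructions}\label{sec:proofs}

All upper bounds in Theorems~\ref{thm:point} and~\ref{thm:exact} come from one
decomposition. Its dimension count is the extreme-point argument behind the
Shapley--Folkman lemma \citep{Starr69,Artstein80}.

\begin{proposition}[decomposition without cancellation]\label{prop:dec}
Let $\bar w$ be undominated, with cell $K$, and let $q\ge1$. There are
$w_1,\dots,w_q\in K$ and integers $k_t\ge0$ such that
\[
\bar w=\frac1q\sum_{t=1}^qw_t,\qquad\sum_{t=1}^qk_t\le d,\qquad w_t\in\A_{d+k_t}(D),
\]
and $|r_i(w_t)|\le q\,|r_i(\bar w)|$ for all $i$ and $t$.
\end{proposition}

\begin{proof}
The set
\begin{equation}\label{eq:Q}
Q=\Bigl\{(w_1,\dots,w_q)\in K^q:\ \sum_tw_t=q\bar w\Bigr\}
\end{equation}
contains $(\bar w,\dots,\bar w)$ and is a polytope by Lemma~\ref{lem:face}. Take a
vertex $(w_1,\dots,w_q)$ and put $k_t=\dim U(w_t)$.

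If $\sum_tk_t>d$, there are $v_t\in U(w_t)$, not all zero, with $\sum_tv_t=0$. Moving
$w_t$ slightly along $\pm v_t$ preserves its zero residuals and the signs of the
others. Thus both tuples $(w_t\pm\tau v_t)_t$ lie in $Q$ for small $\tau>0$, which is
impossible at a vertex. Hence $\sum_tk_t\le d$, and Lemma~\ref{lem:face} gives
$w_t\in\A_{d+k_t}(D)$.

On $K$ we have $|r_i|=\sigma_ir_i$, an affine function. Therefore
$\sum_t|r_i(w_t)|=q\,|r_i(\bar w)|$, which bounds each term.
\end{proof}

\paragraph{Upper bounds in Theorems~\ref{thm:point} and~\ref{thm:exact}.}
Apply Proposition~\ref{prop:dec} with $q=m$. Since $m(k+1)>d$, some $k_t$ is at most
$k$. So for every undominated $\bar w$ there is
\begin{equation}\label{eq:main}
w\in K\cap\A_{d+k}(D)\quad\text{with}\quad|r_i(w)|\le m\,|r_i(\bar w)|\ \text{ for all }i .
\end{equation}
Given $w^0$, let $\bar w$ minimize $\sum_i|r_i(\cdot)|$ subject to
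$|r_i(\cdot)|\le|r_i(w^0)|$ for all $i$. Then $\bar w$ is undominated, and
\eqref{eq:main} proves the first part of Theorem~\ref{thm:point}. Taking $w^0$ to be
a Chebyshev optimum gives $F_\infty\le m$.

For the robust ratio, take $\bar w=\ws$ and write $r_i^\star=r_i(\ws)$. If $\nu$ is
compatible, then $\sum_i\nu_i|r_i^\star|^{p-1}\sigma_ix_i=0$. The function
$\sum_i\nu_i|r_i^\star|^{p-1}\sigma_ir_i(\cdot)$ is therefore constant, with value
$L_\nu(\ws)$. The predictor in \eqref{eq:main} does not depend on $\nu$ and satisfies
\[
L_\nu(w)=\sum_i\nu_i|r_i(w)|^{p-1}\sigma_ir_i(w)
\le m^{p-1}\sum_i\nu_i|r_i^\star|^{p-1}\sigma_ir_i(w)=m^{p-1}L_\nu(\ws).
\]
Hence $R_p\le m^{p-1}$.

\paragraph{Lower bounds in Theorems~\ref{thm:point} and~\ref{thm:exact}.}
We use the simplex blocks of \citet{Zhang26}. Given $s\le d$, split the coordinates
into $s$ groups of sizes $d_j\in\{\lfloor d/s\rfloor,\lceil d/s\rceil\}$. Block $j$
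consists of the unit vectors of group $j$ and the negative of their sum, all with
label $1$. For every predictor, the residuals of block $j$ sum to $d_j+1$. So the
predictor $0$, whose residuals all equal $1$, minimizes both the $p$th-power loss and
the largest residual of each block. In particular, the indicator of a block is
compatible.

Shift the dataset by Lemma~\ref{lem:shift}, with $M$ so large that non-spanning
selections obey all the lower bounds below. A spanning selection takes at least
$d_j$ examples from block $j$. With budget $d+k$, it takes exactly $d_j$ from at
least $s-k$ blocks. In such a block the selected features are independent, so their
residuals vanish by Lemma~\ref{lem:sign}. The remaining example has residual $d_j+1$,
and the loss of the block is $(d_j+1)^{p-1}$ times its optimum.

If $k\ge d$, then $m=1$ and the lower bounds on $R_p$ and $F_\infty$ are trivial.
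Otherwise take $s=k+1$, so that $d_j+1\ge m$ for all $j$. Every output has Chebyshev
ratio at least $m$, and has ratio at least $m^{p-1}$ on one of the $k+1$ blocks. Both
conditions are closed, so they hold on $\A_{d+k}(D)$. This proves
Theorem~\ref{thm:exact}. A smaller constant in Theorem~\ref{thm:point} would give a
Chebyshev ratio below $m$ on these datasets (with $s=1$ if $k\ge d$). That theorem is
therefore sharp as well.\qed

\paragraph{Proof of Corollary~\ref{cor:avg}.} The upper bound is $F_p\le R_p$. For
the lower bound put $s=2k+1$. If $s>d$, then $m\le2$ and the claimed bound is below
$1$. Otherwise take $s$ blocks as above, and repeat each block so that all have the
same total number of examples. We have $d_j+1\ge\lceil(d+1)/s\rceil\ge m/2$, and at
least $k+1$ blocks have ratio $(d_j+1)^{p-1}$. Hence
\[
F_p(d,d+k)\ge\frac{k+1}{2k+1}\Bigl\lceil\frac{d+1}{2k+1}\Bigr\rceil^{p-1}\ge2^{-p}m^{p-1}.
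\]
For $k=0$ the middle term equals $(d+1)^{p-1}$.\qed

\paragraph{Proof of Theorem~\ref{thm:avg}.} Proposition~\ref{prop:dec} bounds the
total surplus of $q$ selections by $d$. To spread it evenly we use the theorem of
\citet{Dobbins15}: every point of a polytope of dimension $qk$ is the arithmetic mean
of $q$ points lying in its $k$-dimensional faces.

Let $qk\ge d$, and let $K$ be the cell of the least-squares optimum. Apply this
theorem to the product of $K$ with a cube of dimension $qk-\dim K$, and project to
$K$. The optimum becomes the mean of $q$ points in faces of $K$ of dimension at most
$k$. By Lemma~\ref{lem:face}, these points belong to $\A_{d+k}(D)$.

For the converse, place on each axis $q$ copies of $(e_l,q)$ and one copy of
$(e_l,q+1)$. Every coordinate of the optimum is $q+\frac1{q+1}$. Coordinate $l$ of an
output is $0$ if the selection has no example on axis $l$. Otherwise it lies in
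$[q,q+1]$, and it is an integer if there is exactly one such example. There are
finitely many supports, so every attainable predictor has these properties for some
support within the budget.

If $q$ attainable predictors average to the optimum, their $l$th coordinates sum to
$q^2+\frac q{q+1}$. None of them is $0$, since the sum would then be at most
$(q-1)(q+1)$. At least one is not an integer. The $q$ supports thus have at least
$q+1$ examples in total on each axis, which gives $q(d+k)\ge(q+1)d$.\qed

\section{Hardness of approximation}\label{sec:hard}

We reduce from the following standard NP-complete variant of the directed Hamiltonian
cycle problem \citep{Karp72}. Given a simple digraph $G$ on $\{1,\dots,\ell\}$,
decide whether some path starts at vertex $1$ and visits every vertex exactly once.
We may assume that $\ell$ is large, and $o(1)$ refers to $\ell\to\infty$.

\paragraph{Construction.} Put $d=\ell^{\lceil3/\gamma\rceil}$, $k=k(d)$ and
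$\delta=d^{-3}$. Let $s=2k$ for part (a) of Theorem~\ref{thm:hard}, and $s=k+1$ for
parts (b) and (c). Then $2\le s\le2d/\ell^3$. Split $\R^d$ into coordinate subspaces
\[
\R^d=E_1\oplus\dots\oplus E_s\oplus V_1\oplus\dots\oplus V_{s-1}.
\]
Each $V_j$ has dimension $\ell+1$. Its standard basis consists of one vector
$f_{j,u}$ for each vertex $u$ and one further vector $z_j$. The remaining coordinates
are divided as evenly as possible among the $E_j$. Write $d_j=\dim E_j$ and
$b=\min_jd_j$, and let $t_j$ be minus the sum of the standard basis of $E_j$.

Define three kinds of vectors:
\begin{align*}
\text{\emph{arcs}:}\quad& f_{j,u'}-f_{j,u}+2z_j &&\text{for $j<s$ and each arc $(u,u')$ of $G$},\\
\text{\emph{exits}:}\quad& {-f_{j,u}}+2z_j &&\text{for $j<s$ and each vertex $u$},\\
\text{\emph{links}:}\quad& g_j=t_j+f_{j,1}-(2\ell-1)z_j-z_{j-1} &&\text{for $j\le s$},
\end{align*}
with $z_0=z_s=f_{s,1}=0$. Let $\omega$ be the sum of all arcs, exits and links. All
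examples have label $1$, and their features are as follows.
\begin{itemize}\setlength{\itemsep}{0pt}
\item \emph{Block $j$:} the standard basis of $E_j$, and $(1-\delta)t_j$.
\item \emph{Pins:} $e$ and $-(1+\delta\ip\omega e)e$, for each standard basis vector
$e$ of each $V_j$. Both are nonzero, since $\norm\omega_\infty=O(\ell^2)$.
\item \emph{Short examples:} $\delta$ times each arc, exit and link.
\end{itemize}
The number of examples is $N=d+O(s\ell^2)$, so
\begin{equation}\label{eq:sizes}
N=(1+o(1))\,d,\qquad b=(1-o(1))\,d/s,\qquad d/s\to\infty .
\end{equation}
The features sum to zero. Hence the residuals of any predictor sum to $N$, and the
predictor $0$, with all residuals equal to $1$, is optimal for every $p$th-power loss
and for the Chebyshev loss.

Finally, shift the dataset by Lemma~\ref{lem:shift} with $M=d$. The whole
construction takes time polynomial in $\ell$. Spanning selections can be analyzed
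before the shift, and we do so.

\begin{lemma}[completeness]\label{lem:yes}
If $G$ has a Hamiltonian path from $1$, then a selection of $d+1$ examples outputs
the optimum.
\end{lemma}

\begin{proof}
Select the standard basis of every $E_j$ and all $s$ links. In every $V_j$, select
the $\ell-1$ arcs of the path and the exit at its last vertex. This makes
$\sum_jd_j+s+(s-1)\ell=d+1$ examples.

Consider a linear dependence among these vectors, ignoring the factor $\delta$, and
let $c_j$ be the coefficient of $g_j$. The equations in $E_j$ say that each basis
vector of $E_j$ has coefficient $c_j$. The equations in the coordinates $f_{j,u}$,
read along the path, say that each selected arc and exit of $V_j$ has coefficient
$c_j$. The equation in the coordinate $z_j$ then reads
$2\ell c_j-(2\ell-1)c_j-c_{j+1}=0$, that is, $c_j=c_{j+1}$.

The dependences are therefore exactly the multiples of the all-ones vector. So the
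$d+1$ features span $\R^d$ and have a strictly positive dependence. All residuals at
the optimum are positive, and Lemma~\ref{lem:sign} applies.
\end{proof}

\begin{lemma}[soundness]\label{lem:no}
Suppose that $G$ has no Hamiltonian path from $1$. Let $w$ be the output of a
selection $S$ with $|S|\le d+k$. Then either $\max_i|r_i(w)|>d$, or at least $s-k$
blocks each contain an example with residual at least $b$.
\end{lemma}

\begin{proof}
Assume $\max_i|r_i(w)|\le d$. By the choice of the shift, $S$ is spanning. Every
standard basis vector is a feature, so before the shift $\norm w_\infty\le d+1$.
Arcs, exits and links have $\ell_1$-norm at most $2d$. Each short example therefore
has residual at least $1-2d(d+1)\delta>0$.

Let $\lambda$ be the dependence given by Lemma~\ref{lem:sign}, with $\delta$ absorbed
into its coefficients. It is strictly positive on every selected arc, exit and link.
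Let $c_j\ge0$ be the coefficient of $g_j$, with $c_j=0$ if that link is not selected.
Let $W_j\subseteq V_j$ be the span of the selected arcs, exits and pins in $V_j$.
Projecting the dependence onto $V_j$ gives
\begin{equation}\label{eq:Vj}
c_j\bigl(f_{j,1}-(2\ell-1)z_j\bigr)-c_{j+1}z_j\in W_j\qquad(j<s).
\end{equation}

\emph{Step 1: if $j<s$ and $c_j+c_{j+1}>0$, then $z_j\in W_j$.} Suppose not. Then
some linear functional $\pi$ on $V_j$ vanishes on $W_j$ and has $\pi(z_j)=\frac12$.
Write $\pi_u=\pi(f_{j,u})$. A selected pin parallel to $f_{j,u}$ forces $\pi_u=0$. A
selected exit at $u$ forces $\pi_u=1$. A selected arc $(u,u')$ forces
$\pi_{u'}=\pi_u-1$. Applying $\pi$ to \eqref{eq:Vj} gives
\[
c_j\bigl(\pi_1-\ell+\tfrac12\bigr)=\tfrac12c_{j+1}.
\]
Since $c_j+c_{j+1}>0$, this implies $c_j>0$ and $\pi_1\ge\ell-\frac12$.

Let $u$ be vertex $1$ or the head of a selected arc of $V_j$, and suppose
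$\pi_u>1$. No pin or exit at $u$ is selected. The dependence has a strictly positive
term in the coordinate $f_{j,u}$, coming from the link or the incoming arc. Only a
selected arc leaving $u$ can cancel it. Starting at $u_1=1$, we can thus follow
selected arcs as long as $\pi$ exceeds $1$. Along this walk,
\[
\pi_{u_i}=\pi_1-(i-1)\ge\ell+\tfrac12-i>1\qquad(i\le\ell-1),
\]
so the walk reaches $u_\ell$. Its vertices have distinct values of $\pi$. It is
therefore a Hamiltonian path from $1$, a contradiction.

\emph{Step 2: $S$ still spans after its links are removed.} Let $g_j$ be selected,
so $c_j>0$. Projecting the dependence onto $E_j$ shows that $t_j$ lies in the span of
the selected features of block $j$. If $j>1$, Step~1 gives $z_{j-1}\in W_{j-1}$. If
$j<s$, it gives $z_j\in W_j$, and then \eqref{eq:Vj} gives $f_{j,1}\in W_j$. Thus
$g_j$ lies in the span of selected features that are not links.

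\emph{Step 3: counting.} By Step~2, $S$ contains at least $d_j$ examples of block $j$
for each $j$, and at least $\ell+1$ features in each $V_j$. This accounts for $d$
examples and leaves at most $k$ others. So for at least $s-k$ indices $j$, the link
$g_j$ is not selected and exactly $d_j$ examples of block $j$ are.

For such $j$, these $d_j$ features are independent, and no other selected feature has
a component in $E_j$. Hence $\lambda$ vanishes on them, and so do their residuals.
Give weight $1$ to the basis examples of block $j$ and weight $(1-\delta)^{-1}$ to its
last example. The weighted features sum to zero, so the weighted residuals sum to
$d_j+(1-\delta)^{-1}$. The unselected example therefore has residual at least
$(1-\delta)d_j+1\ge b$.
\end{proof}

\paragraph{Proof of Theorem~\ref{thm:hard}.} Lemma~\ref{lem:yes} handles graphs with
a Hamiltonian path from $1$. For the other graphs, apply Lemma~\ref{lem:no} and
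\eqref{eq:sizes} to an arbitrary output.

(a) Here $s=2k$. The total squared loss is at least $\min\{d^2,kb^2\}=kb^2$, and the
optimum is $N$. The ratio is at least $kb^2/N=(1-o(1))\,d/(4k)$. By \eqref{eq:gamma}
and $d/k\to\infty$, this is at least $(1-o(1))(1+\Gamma_{d,k})$.

(b) Here $s=k+1$ and $b=(1-o(1))m$. If some residual exceeds $d$ in absolute value,
the uniform weighting gives ratio at least $d^p/N\ge(1-o(1))m^{p-1}$. Otherwise use
the block weighting from Step~3. It is compatible and has total mass at most $b+3$,
so it gives ratio at least $b^p/(b+3)=(1-o(1))m^{p-1}$.

(c) Again $s=k+1$. The largest residual is at least $b=(1-o(1))m$, and the optimum
is $1$.

Each bound involves a maximum of finitely many continuous functions of $w$, so it
extends to $\A_{d+k}(D)$.\qed

\section{Related work}\label{sec:related}

The model and the values $F_2(d,d)=d+1$ and $F_2(d,2d)=1$ are due to
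\citet{HMSYerm}. Their upper bounds use volume sampling \citep{DW17} and Steinitz's
theorem \citep{Steinitz16}. Proposition~\ref{prop:dec} recovers the two values at
$q=d+1$ and $q=1$. The closest papers are \citet{Zhang26} and \citet{LW26}, which
treat the average squared loss. The algorithms of \citet{Zhang26} are stated for
fixed dimension. \citet{ZhangVec} studies vector labels, and \citet{Borodow26}
studies unweighted selection under a leverage bound. We know of no earlier exact
residual-wise, robust or Chebyshev ratio across the intermediate budgets, and of no
earlier hardness of approximation for this problem.

Several ingredients are borrowed. The simplex blocks and the large shift are
Zhang's. The description of weighted least-squares solutions by sign patterns is
classical; see \citet{HN93}. In the present setting, special cases of
Lemma~\ref{lem:sign} are Zhang's sign-cone lemma and the realization lemma of
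\citet{LW26}. The five-dimensional proof of \citet{LW26} also uses sections of the
cell and mean-zero mixtures of their vertices. The basis-plus-Carath\'eodory step in
Lemma~\ref{lem:face} is a standard proof of Steinitz's bound, used in this form by
\citet{ZhangVec}. The facial dimension count is that of \citet{Artstein80}, and its
balanced version is the topological theorem of \citet{Dobbins15}. Encoding
Hamiltonicity by small strongly connected subgraphs, the graphic case of positive
spanning, is familiar from the minimum equivalent digraph problem \citep{KRY95}. Our
reduction must also withstand changes of residual signs and produce a gap in the
loss.

\section{Obstructions, algorithms and discussion}\label{sec:disc}

\paragraph{An obstruction.} Counting face dimensions cannot by itself prove Zhang's
conjecture. On a single simplex block, a point in a $k$-dimensional face has at most
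$k+1$ nonzero residuals, and they sum to $d+1$. Its average squared-loss ratio is
then at least $(d+1)/(k+1)$, although $d+1$ examples recover this dataset exactly.
For the robust ratio, Theorem~\ref{thm:exact} shows that this waste has no effect on
the worst case.

\paragraph{The algorithm: proof of Proposition~\ref{prop:algo}.} Restrict to the
feature span by rational linear algebra. Compute the undominated predictor $\bar w$.
For the squared loss this is one linear system. Otherwise it is the linear program
following \eqref{eq:main}, preceded in the Chebyshev case by a linear program for
$w^0$.

Next find a vertex of the polytope \eqref{eq:Q} with $q=m$. It has $md\le d(d+1)$
variables and $mN+d$ constraints. Choose a component $w$ with $\dim U(w)\le k$. In
Lemma~\ref{lem:face}, the set $C$ comes from a basic feasible solution of a linear
program, and $B$, $\mu$ and $v$ come from Gaussian elimination.

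All these numbers have polynomial bit length. So does a rational $\tau>0$ that
preserves the signs on $C$ and satisfies $\norm{\tau v}\le\varepsilon$. The formula
in Lemma~\ref{lem:sign} gives rational weights whose output is exactly
$w+\tau v$.\qed

\paragraph{Discussion.} In $R_2$ the selector moves first, and the evaluation weights
are chosen afterwards. Reversing the order gives the original problem with arbitrary
evaluation weights, as formulated by \citet{LW26}. We have found the value of the
first game in every cell. Whether the second always has value $1+\Gamma_{d,k}$ is not
decided here. Theorem~\ref{thm:hard} shows that an efficient selector meeting that
bound would also be, to leading order, an optimal approximation algorithm for
$1\le k\le d^{1-\gamma}$. Our reduction does not reach budgets with $k$ proportional
to $d$, and the approximability of that range is a natural next question.

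\paragraph{Conclusion.} The integer $\lceil(d+1)/(n-d+1)\rceil$ is the exact price of
keeping $n$ weighted examples when every residual, or every compatible evaluation of
the squared loss, must be protected. Linear programming achieves it. For surplus
between $1$ and $d^{1-\gamma}$, no efficient selector improves it by a constant
factor unless $\mathrm P=\mathrm{NP}$, even on datasets that admit lossless
selection.

\end{document}
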